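# A Short Proof of the Polyhedral Descriptions for Unconstrained Range Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baumann and Buchheim showed that, when all network topologies are allowed, the convex hull of their mixed-integer model for range assignment is the intersection of the convex hulls belonging to the single nodes. We give a short proof that works for arbitrary submodular node costs. Intersecting and uniting two independent random edge sets splits any point above $x$ into points above $x^2$ and $2x-x^2$, so that every vertex satisfies $x=x^2$. No knowledge of the facets is required. The same argument yields the known linear descriptions of all three unconstrained range assignment models, and separation in $O(m\log m)$ time for the two mixed-integer ones, where $m$ is the number of edges.

**Key words:** range assignment, submodular functions, convex hulls

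## 1 Introduction

In a wireless network, the power used by a node is determined by the most expensive link it has to serve. Minimizing the total power thus means minimizing a sum of weighted maxima $f_v(x)$ of binary edge variables, one for each node $v$. A natural mixed-integer model introduces variables $y_v\ge f_v(x)$. The main theorem of Baumann and Buchheim [3, Corollary 2] states that, if the topology is unconstrained, these conditions can be convexified one node at a time. It leads to a complete linear description and a fast separation algorithm.

The proof in [3] starts from the facet description of a single submodular epigraph, which goes back to Edmonds [5] and Lovász [8]. This description shows that a point above the interior of the cube can be moved along the all-ones direction. Two further lemmas reduce boundary points to this case. After complementing the variables, the weighted maximum case is also a result of Atamtürk, Nemhauser, and Savelsbergh [1] on mixing sets; see [7] for the connection. The theorem was extended to arbitrary submodular functions in [2, Theorem 2] and to $L^\natural$-convex functions in [12].

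The shortest earlier argument known to us uses the Lovász extension. One sorts the entries of $x$, writes $x$ as a convex combination of a chain of sets, and proves that this combination is a cheapest one for every submodular function. The last step carries the difficulty. It is usually done by constructing the greedy dual solution and verifying its feasibility, or by uncrossing with a potential function; see [4, Section 3.1].

In this paper, we show that no cheapest combination has to be found, and that the nodes need not agree on a combination at all. Each node takes any combination that certifies its own constraint and draws two independent sets from it. Their intersection and union have means $x^2$ and $2x-x^2$, whichever combination was used. One application of the submodular inequality then shows that no point with fractional $x$ is a vertex. This proof of the main theorem involves no sorting, chains, dual solutions, or potential functions. Boundary points need no separate treatment, since the displacement $x-x^2$ vanishes in every binary coordinate.

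The theorems below are known, and the ingredients of the proof have precedents. Replacing two sets by their intersection and union is the classical uncrossing step. Thapper and Živný [11] analyze LP-relaxations by applying operations to tuples taken from the local distributions, using symmetric operations of all arities. Writing $x$ as the mean of $x^2$ and $2x-x^2$ is a textbook device for proving that the extreme points of the positive part of the unit ball of a $C^*$-algebra are projections, a result of Kadison [6]. Our contribution is the observation that independent sampling lifts this splitting to all submodular epigraphs simultaneously. We have not seen it in the literature.

Section 2 recalls the models. In Section 3, we first prove the main theorem and then derive the linear descriptions and separation algorithms.

## 2 Models for Range Assignment Problems

Let $G=(V,E)$ be a graph without isolated nodes, with $m=|E|\ge 1$ edges and costs $c_e\ge 0$. We write $\delta(v)$ for the set of edges incident to $v$, or leaving $v$ if $G$ is directed. For $x\in\{0,1\}^E$, define

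$$f_v(x)=\max\{c_ex_e\mid e\in\delta(v)\},\qquad f(x)=\sum_{v\in V}f_v(x),\tag{1}$$

where an empty maximum is zero. The range assignment problem asks for the minimum of $f$ over a set $X\subseteq\{0,1\}^E$ of topologies. We only consider the unconstrained case $X=\{0,1\}^E$, which gives a relaxation for every other $X$.

### 2.1 The Standard Model

The standard model has a binary variable $z_{ve}$ for each $v\in V$ and $e\in\delta(v)$, indicating that $v$ transmits with power $c_e$. The constraints are

$$
\begin{aligned}
\sum_{e\in\delta(v)}z_{ve}&\le 1 &&\text{for all } v\in V,\\
\sum_{e'\in\delta(v):\,c_{e'}\ge c_e}z_{ve'}&\ge x_e &&\text{for all } v\in V,\ e\in\delta(v).
\end{aligned}\tag{2}
$$

Let $P_1$ be the convex hull of the binary solutions $(x,z)$ of (2).

### 2.2 The Mixed-Integer Models

The two models introduced in [3] use one continuous variable per node and one continuous variable in total, respectively. Their convex hulls are

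$$
\begin{aligned}
P_2&=\operatorname{conv}\{(x,y)\in\{0,1\}^E\times\mathbb R^V\mid y_v\ge f_v(x)\text{ for all }v\in V\},\\
P_3&=\operatorname{conv}\{(x,y)\in\{0,1\}^E\times\mathbb R\mid y\ge f(x)\}.
\end{aligned}
$$

Convexifying each node separately gives

$$P_{f_v}=\operatorname{conv}\{(x,y)\in\{0,1\}^E\times\mathbb R^V\mid y_v\ge f_v(x)\},\qquad P=\bigcap_{v\in V}P_{f_v}.$$

## 3 Polyhedral Properties in the Unconstrained Case

We write $a\wedge b$ and $a\vee b$ for the componentwise minimum and maximum, and $x^2$ for the componentwise square. A function $g\colon\{0,1\}^E\to\mathbb R$ is *submodular* if

$$g(a\wedge b)+g(a\vee b)\le g(a)+g(b)\qquad\text{for all }a,b\in\{0,1\}^E.$$

The functions $f_v$ in (1) are submodular, because $f_v(a\vee b)=\max\{f_v(a),f_v(b)\}$ and $f_v(a\wedge b)\le\min\{f_v(a),f_v(b)\}$. Hence so is their sum $f$.

The only result we quote is the decomposition theorem for polyhedra [9, Chapters 7 and 8]. The sum of a polytope and a finitely generated cone is a polyhedron, and a nonempty polyhedron containing no line is the sum of the convex hull of its vertices and its recession cone. In particular, all $P_{f_v}$ and $P$ are polyhedra.

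### 3.1 The Main Theorem

In this subsection, $E$ and $V$ are any nonempty finite sets, and $f_v\colon\{0,1\}^E\to\mathbb R$, $v\in V$, are any submodular functions. The sets $P_2$, $P_{f_v}$, and $P$ are defined as above.

If we read the coefficients of a convex combination as probabilities, the definition of $P_{f_v}$ says that $(x,y)\in P_{f_v}$ if and only if some random vector $a\in\{0,1\}^E$ satisfies

$$\mathbb E[a]=x\qquad\text{and}\qquad\mathbb E[f_v(a)]\le y_v.\tag{3}$$

**Lemma 1.** *Every $(x,y)\in P$ is the midpoint of two points of $P$ of the form $(x^2,y^-)$ and $(2x-x^2,y^+)$.*

*Proof.* For each $v\in V$ separately, choose $a$ as in (3) and let $b$ be an independent copy of $a$. Since $a_e\wedge b_e=a_eb_e$ and $a_e\vee b_e=a_e+b_e-a_eb_e$, we have

$$\mathbb E[a\wedge b]=x^2,\qquad \mathbb E[a\vee b]=2x-x^2.$$

Set $y_v^-=\mathbb E[f_v(a\wedge b)]$ and $y_v^+=2y_v-y_v^-$. By submodularity,

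$$\mathbb E[f_v(a\vee b)]\le\mathbb E[f_v(a)]+\mathbb E[f_v(b)]-y_v^-\le y_v^+.$$

Thus $a\wedge b$ and $a\vee b$ certify (3) for $(x^2,y^-)$ and $(2x-x^2,y^+)$, respectively. As this holds for every $v$, both points belong to $P$. ∎

**Theorem 1** ([2, 3])**.** *If all $f_v$ are submodular, then $(x,y)$ is a vertex of $P$ if and only if $x\in\{0,1\}^E$ and $y_v=f_v(x)$ for all $v\in V$. Moreover, $P=P_2$.*

*Proof.* By Lemma 1, every vertex satisfies $x=x^2$, so $x$ is binary. For binary $x$, condition (3) forces $a=x$. The face of $P$ obtained by fixing such an $x$ is therefore the orthant given by $y_v\ge f_v(x)$, $v\in V$, whose only vertex is its apex. This proves the first claim.

On $P$, the vector $x$ is bounded, while each $y_v$ is bounded from below and can be increased freely. Hence $P$ contains no line and is the convex hull of its vertices plus the cone $\{0\}\times\mathbb R^V_{\ge0}$. This sum is $P_2$. ∎

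This completes the proof of the main theorem. To obtain the remaining results, we note that the argument tolerates constraints of the form $x_e\le x_{e'}$. Any subset of the unit cube defined by such constraints will be called an *order polytope*; cf. [10].

**Corollary 1.** *If all $f_v$ are submodular and $D\subseteq[0,1]^E$ is an order polytope, then*

$$P\cap(D\times\mathbb R^V)=\operatorname{conv}\{(x,y)\mid x\in D\cap\{0,1\}^E,\ y_v\ge f_v(x)\text{ for all }v\in V\}.$$

*In particular, $D$ is the convex hull of its binary points.*

*Proof.* The maps $t\mapsto t^2$ and $t\mapsto 2t-t^2$ are nondecreasing maps from $[0,1]$ to itself. So $x\in D$ implies $x^2\in D$ and $2x-x^2\in D$, and Lemma 1 remains true for $P\cap(D\times\mathbb R^V)$. The proof of Theorem 1 now applies word for word, with $x$ restricted to $D$. For the last claim, take all $f_v=0$ and project onto $x$. ∎

### 3.2 Linear Descriptions and Separation

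The facet description that is the starting point in [3] can now be deduced. Let $g\colon\{0,1\}^E\to\mathbb R$, and put

$$P_g=\operatorname{conv}\{(x,y)\in\{0,1\}^E\times\mathbb R\mid y\ge g(x)\}.$$

For an ordering $\sigma=(e_1,\dots,e_m)$ of $E$, let $\chi_i$ be the incidence vector of $\{e_1,\dots,e_i\}$, with $\chi_0=0$. The affine function

$$\ell^g_\sigma(x)=g(0)+\sum_{i=1}^m\bigl(g(\chi_i)-g(\chi_{i-1})\bigr)x_{e_i}$$

agrees with $g$ at $\chi_0,\dots,\chi_m$. These are exactly the binary points of the order polytope

$$D_\sigma=\{x\in[0,1]^E\mid x_{e_1}\ge\dots\ge x_{e_m}\}.$$

**Theorem 2** ([5, 8])**.** *If $g$ is submodular, then*

$$P_g=\{(x,y)\in[0,1]^E\times\mathbb R\mid y\ge\ell^g_\sigma(x)\text{ for all orderings }\sigma\},$$

*and each inequality $y\ge\ell^g_\sigma(x)$ induces a facet. For $x\in D_\sigma$, the largest of the right-hand sides is $\ell^g_\sigma(x)$.*

*Proof.* The polyhedron $P_g$ is the epigraph of the convex function $h(x)=\min\{y\mid(x,y)\in P_g\}$ on $[0,1]^E$. Corollary 1, applied to the single function $g$, gives

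$$P_g\cap(D_\sigma\times\mathbb R)=\operatorname{conv}\{(\chi_i,y)\mid 0\le i\le m,\ y\ge\ell^g_\sigma(\chi_i)\}.$$

As $\ell^g_\sigma$ is affine, this means that $h=\ell^g_\sigma$ on $D_\sigma$. Since $D_\sigma$ has interior points, the convex function $h-\ell^g_\sigma$ has a local minimum of value zero. This minimum is global, so $h\ge\ell^g_\sigma$ on the whole cube. The sets $D_\sigma$ cover the cube, hence $h=\max_\sigma\ell^g_\sigma$, with the maximum attained as claimed. Finally, $y\ge\ell^g_\sigma(x)$ is tight at the $m+1$ affinely independent points $(\chi_i,g(\chi_i))$ of the $(m+1)$-dimensional polyhedron $P_g$. ∎

Separation from $P_g$ thus takes one sort and $m+1$ evaluations of $g$. For range assignment, the evaluations for all nodes together take linear time.

**Corollary 2.** *For the weighted maxima (1), the polyhedron $P_2$ is described by $0\le x\le1$ and*

$$y_v\ge\ell^{f_v}_\sigma(x)\qquad\text{for all }v\in V\text{ and all }\sigma,$$

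*and $P_3$ is described by $0\le x\le 1$ and*

$$y\ge\sum_{v\in V}\ell^{f_v}_\sigma(x)\qquad\text{for all }\sigma.$$

*Both separation problems can be solved with $O(m\log m)$ arithmetic operations and comparisons.*

*Proof.* The description of $P_2$ follows from Theorems 1 and 2. The description of $P_3$ is Theorem 2 for $g=f$, since $\ell^f_\sigma=\sum_v\ell^{f_v}_\sigma$.

To separate $(x^\star,y^\star)$, first check $0\le x^\star\le1$. Then find $\sigma$ with $x^\star\in D_\sigma$ by sorting. By Theorem 2, only the inequalities for this $\sigma$ have to be tested. To compute them, start with $r_v=0$ for all $v$ and scan the edges in the order $\sigma$. At edge $e$, for each of the at most two nodes $v$ with $e\in\delta(v)$, set $\alpha_{ve}=\max\{0,c_e-r_v\}$ and increase $r_v$ by $\alpha_{ve}$. After $i$ edges we have $r_v=f_v(\chi_i)$ for all $v$, so

$$\ell^{f_v}_\sigma(x)=\sum_{e\in\delta(v)}\alpha_{ve}x_e.$$

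There are at most $2m$ coefficients and at most $2m$ nodes. The scan and all tests therefore take $O(m)$ operations. ∎

The integrality of the standard model [3, Theorem 3] also follows from Corollary 1. As in [3], we pass to incremental variables.

**Corollary 3.** *The polytope $P_1$ is described by (2) together with $0\le x\le1$ and $z\ge0$.*

*Proof.* For each node $v$, list the $d_v$ edges of $\delta(v)$ by nonincreasing cost, breaking ties arbitrarily. Let $s_{vj}$ be the sum of the variables $z_{ve}$ over the first $j$ edges of this list. The linear map $(x,z)\mapsto(x,s)$ is bijective. Its inverse takes consecutive differences, so it preserves integrality.

For $e\in\delta(v)$, let $j(v,e)$ be the number of edges in $\delta(v)$ of cost at least $c_e$. In the new variables, the system reads

$$0\le x\le 1,\qquad 0\le s_{v1}\le\dots\le s_{vd_v}\le1,\qquad x_e\le s_{v,j(v,e)}$$

for all $v\in V$ and $e\in\delta(v)$. This is an order polytope, so its vertices are binary by Corollary 1. The original system thus defines a polytope with integer vertices, and its integer points are exactly the binary solutions of (2). ∎

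## 4 Conclusion

We derived the polyhedral descriptions of [3] for unconstrained range assignment from a single lemma: every point of the node-wise relaxation is the midpoint of points above $x^2$ and $2x-x^2$. The lemma uses only the definitions of convex hull and submodularity. The main theorem follows at once, for arbitrary submodular node costs, and orderings of the edges are needed only to write down and separate the inequalities. For a constrained set of topologies these inequalities remain valid, but in general they do not describe the convex hull.
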